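# Vector Fitting versus the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kashaev recently bounded the inefficiency of equilibria, local optima and greedy solutions in congestion and scheduling problems by fitting vectors to the dual of one semidefinite program, essentially the first round of the Lasserre hierarchy. We ask whether later rounds could prove better bounds. For quadratic costs, and for every class of instances closed under a natural replication operation, the answer is no. Any ratio that holds against $o(n^{1/23})$ rounds, where $n$ is the number of players, already holds against Kashaev's program. The classes studied in his paper have this closure property. For costs of degree $d$, the same holds for a basic relaxation of degree $d$ and $o(n^{1/(8d+7)})$ rounds.

The proof lifts an arbitrary solution of the basic program to a high-round solution of a replicated instance. This also shows that the hierarchy can miss the true price of anarchy. For unit jobs on identical machines, every pure equilibrium is optimal, yet $o(n^{1/23})$ rounds certify no ratio below $8-4\sqrt3\approx1.072$. For all $\varepsilon,\rho>0$, we also give a class of quadratic congestion games with finitely many player types whose robust price of anarchy is at most $4/3+\varepsilon$, and for which that many rounds do not certify the ratio $\rho$.

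## 1 Introduction

A dual fitting proof compares the cost of an equilibrium with a convex relaxation of the social optimum. Kulkarni and Mirrokni [KM15] developed this into a method for bounding the price of anarchy. Kashaev [Kas25] then found that a single semidefinite program (SDP) serves many quadratic problems. Its dual yields the bounds $4$, $(3+\sqrt5)/2$ and $32/15$ of Cole et al. [CCG+11] for the policies *Smith's Rule*, *Proportional Sharing* and *Rand*. It also yields guarantees for local search and for the online greedy algorithm on $R||\sum w_jC_j$. His paper ends by suggesting later rounds of the Lasserre hierarchy [Las01] for objectives of higher degree.

Suppose that, for some class of games, the best vector fitting falls short of the true price of anarchy. The obvious remedy is to add rounds, since on any fixed instance the hierarchy eventually becomes exact. A price of anarchy bound, however, must hold for a whole class at once. This leads to the question studied here.

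> *Can later rounds of the hierarchy prove a bound that vector fitting cannot?*

### Our contributions

Our main result is a lifting theorem (Theorem 1). The *$P$-fold replica* of an instance has $P$ clones of each player and $P$ copies of the resources, and each clone may play in any copy. For quadratic costs, we show that $\Omega(P^{1/23})$ rounds on the replica give a value per copy at most $\varepsilon$ above that of the basic SDP on the original instance. The hidden constant depends on the instance and on $\varepsilon$, but the exponent does not.

Equilibria, local optima and greedy runs survive replication. Hence vector fitting is as strong as $o(n^{1/23})$ rounds for every class closed under replication (Theorem 6). This includes the congestion model of [Kas25], weighted affine congestion games, and scheduling on unrelated, restricted or identical machines. It excludes classes with a fixed number of machines. For costs of degree $d$, such as polynomial latencies of degree $d-1$, the theorem tells us where in the hierarchy to stop: constraints of degree at most $d$ prove every ratio that $o(n^{1/(8d+7)})$ rounds prove.

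We then show that these relaxations can miss the truth. For unit jobs on identical machines, a gap arbitrarily close to $8-4\sqrt3$ persists for $\Omega(n^{1/23})$ rounds (Theorem 8). For congestion games with pairwise interference, the gap can be arbitrarily large even though a smoothness argument [Rou15] bounds the robust price of anarchy by $4/3+\varepsilon$ (Theorem 10).

All results concern the hierarchy over the assignment variables $x_{ij}$, which is the formulation used in [Kas25].

### Further related work

Semidefinite relaxations for $R||\sum w_jC_j$ were used in [BSS16], and the configuration LP for that problem has a gap of at least $1.08$ [KST17]. Smoothness bounds can be recovered from the duals of configuration LPs [Ngu19], in contrast with Theorem 10. High-round Lasserre gaps are known for a min-sum single machine problem [KLM15] and for makespan on identical machines [VVW20]. We are not aware of earlier work on which price of anarchy bounds the hierarchy can prove.

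Among general lifting results, Raghavendra and Steurer [RS09] transfer gaps of the basic SDP for constraint satisfaction to hierarchies weaker than Lasserre's. Mohanty, Raghavendra and Xu [MRX20] lift degree-two solutions to degree four on the same instance. We reach polynomial degree, at the price of changing the instance.

The closest techniques come from lower bounds for symmetric problems, starting with Grigoriev [Gri01]. Potechin [Pot19] obtains such bounds by giving fractional values to counts that should be integers. In his knapsack and triangle examples, the degree reached is limited by the size of those counts, which is constant in our setting. Lee, Prakash, de Wolf and Yuen [LPWY16] combine a theorem of Blekherman with polynomial approximation to show that $(|x|-1)(|x|-2)$ needs sum-of-squares degree $\Omega(\sqrt n)$. Lemma 2 builds on this phenomenon, and Lemma 4 is a version of Blekherman's theorem with many labels (see also [RSST18]). The idea of taking independent pseudo-distributions and enforcing an inequality by concentration, used in Lemma 3, appears in work of Kothari and Manohar on coloring [KM21].

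## 2 Preliminaries

**Instances.** An instance $I$ has a set $N$ of $n$ players and a finite strategy set $\mathcal S_j$ for each $j\in N$. Let $\Omega=\{ij: j\in N,\ i\in\mathcal S_j\}$. An *assignment* is a vector $x\in\{0,1\}^\Omega$ with $\sum_i x_{ij}=1$ for every $j$. Its cost is $c(x)$, where $c$ is a polynomial of degree at most $d$ and $d\ge2$. The minimum cost is $\mathrm{OPT}(I)$.

The polynomial $c$ is part of the instance. In congestion problems we choose it so that $c(y)$, for $y\in\mathbb Z_+^\Omega$, is the cost when $y_{ij}$ clones of player $j$ use strategy $i$. For example, in the congestion model of [Kas25], strategies are sets of resources, and players have weights $w_j$ and Smith ratios $\delta_{ej}=p_{ej}/w_j$. Under Smith's Rule,
$$c(y)=\tfrac12\Big(y^TGy+\sum_{\omega\in\Omega}G_{\omega\omega}y_\omega\Big),\qquad G_{ij,i'k}=\sum_{e\in i\cap i'}w_jw_k\min\{\delta_{ej},\delta_{ek}\}.$$
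Proportional Sharing and Rand also have $d=2$. A weighted congestion game with latencies of degree $d-1$ has a cost of degree $d$.

**Replication.** The replica $I^P$ has players $(j,a)\in N\times[P]$, called *clones*. Clone $(j,a)$ has strategies $(i,b)\in\mathcal S_j\times[P]$. If $y^b_{ij}$ clones of $j$ choose $(i,b)$, then the cost is $\sum_{b=1}^Pc(y^b)$. In a congestion problem, this amounts to making $P$ copies of every resource.

**Polynomials.** For $\alpha\in\mathbb Z_+^\Omega$, write $|\alpha|=\sum_\omega\alpha_\omega$ and
$$(y)_\alpha=\prod_\omega y_\omega(y_\omega-1)\cdots(y_\omega-\alpha_\omega+1).$$
On $\mathbb Z_+^\Omega$, this polynomial is nonnegative and vanishes unless $y\ge\alpha$. For a signed measure $\lambda$, we write $\lambda(f)$ for the integral of $f$ and $|\lambda|$ for the total variation measure. We use two standard facts.

- **(P1)** The polynomials $(y)_\alpha$ with $|\alpha|\le s$ form a basis in degree at most $s$. Their evaluation matrix on $\Delta_s=\{y\in\mathbb Z_+^\Omega:|y|\le s\}$ is triangular and invertible. Thus a polynomial of degree at most $s$ is determined by its values on $\Delta_s$, and every linear functional on such polynomials is given by a signed measure on $\Delta_s$.
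- **(P2)** If $g$ is univariate of degree at most $s$, its coefficient of $t^\ell$ has absolute value at most $(2s^2)^\ell(s+1)\|g\|_{L^2[0,1]}$. Indeed, on $[0,1]$ the Legendre expansion gives $\max|g|\le(s+1)\|g\|_{L^2}$, and Markov's inequality gives $\max|g'|\le2s^2\max|g|$.

**Outline of the paper.** Section 3 defines the relaxations and states the lifting theorem, which is proved in Section 4. Section 5 applies it to equilibria, local optima and greedy solutions. Section 6 gives the two lower bounds.

## 3 The semidefinite programming relaxations

### 3.1 The basic program and the hierarchy

The *basic relaxation* $\mathrm{SDP}_d(I)$ minimizes $L(c)$ over linear functionals $L$ on polynomials of degree at most $d$, subject to
$$
\begin{aligned}
&L(1)=1,\qquad L\Big(\sum_{i}x_{ij}\Big)=1 &&\forall j\in N,\\
&L\big((x_\omega^2-x_\omega)p\big)=0 &&\forall\omega\in\Omega,\ \deg p\le d-2,\\
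&L(x^\alpha p^2)\ge0 &&\text{whenever }|\alpha|+2\deg p\le d.
\end{aligned}
$$
By Cauchy–Schwarz and induction on the degree, every monomial has value in $[0,1]$. In particular, the minimum is attained.

For $d=2$, put $X_{\omega\omega'}=L(x_\omega x_{\omega'})$ with $x_0=1$. We obtain exactly the primal program of [Kas25]:
$$X\succeq0,\qquad X\ge0,\qquad X_{00}=1,\qquad X_{0\omega}=X_{\omega\omega},\qquad \sum_iX_{ij,ij}=1.$$
A *vector fitting* is a feasible solution of its dual. The dual is strictly feasible, as one sees by making the multipliers of the normalization constraints very negative. Hence the supremum of the values of all vector fittings is $\mathrm{SDP}_2(I)$.

For $2r\ge d$, the *$r$-round relaxation* $\mathrm{SOS}_r(I)$ minimizes $L(c)$ over linear functionals on polynomials of degree at most $2r$ such that:

- $L(1)=1$;
- $L(f)=0$ whenever $f$ vanishes on all assignments;
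- $L(x^\alpha p^2)\ge0$ whenever $|\alpha|+2\deg p\le2r$.

This is at least as strong as the usual Lasserre relaxation of degree $2r$, and
$$\mathrm{SDP}_d(I)\le\mathrm{SOS}_r(I)\le\mathrm{OPT}(I).$$

**Theorem 1.** *Let $I$ be an instance with cost of degree at most $d$, and let $\varepsilon>0$. There is a constant $P_0=P_0(I,\varepsilon)$ such that, for all integers $r\ge d/2$ and $P\ge P_0\,r^{8d+7}$,*
$$\mathrm{SOS}_r(I^P)\le P\big(\mathrm{SDP}_d(I)+\varepsilon\big).$$

### 3.2 High-level view of the approach

**Example: four unit jobs on three machines.** The basic program can pretend that each machine has load $\ell$ with mean $4/3$ and variance zero. No distribution over schedules does this, because $(\ell-1)(\ell-2)\ge0$ for integers. A few rounds detect the problem on this instance. We need to hide it in the replica.

**Adding a rare overload.** In the replica, one copy can receive many clones. Suppose that, with probability $\varepsilon/K^2$, it receives about $K$ of them. This changes the moments of order at most two by $O(\varepsilon)$, so the cost barely moves. It adds about $\varepsilon K^{s-2}$ to a moment of order $s\ge3$. The higher moments are therefore dominated by a true distribution, and the constraints that involve them become satisfied.

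**Restoring the assignment constraints.** We use this construction independently in most copies and send the leftover clones to a few reserve copies. The number of leftover clones is concentrated around a large positive value. Finally, we choose uniformly at random which clones realize the resulting counts.

## 4 Proof of the lifting theorem

Fix an optimal solution $L$ of $\mathrm{SDP}_d(I)$. Let $D=|\Omega|$ and assume $\varepsilon<1/(8D)$. We prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. The notation $O(\cdot)$ hides constants depending only on $I$, while $\lesssim$ also allows dependence on $L$ and $\varepsilon$.

### 4.1 A single copy

**Lemma 2.** *There is $\kappa\in(0,1]$ with the following property. For every integer $R\ge1$, there are an integer $K\lesssim R^{4d+2}$ and a signed measure $\lambda$ on $\{0,\dots,K\}^\Omega$ with $\lambda(1)=1$ such that:*

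- *(a) $|\lambda((y)_\alpha)-L((x)_\alpha)|\le2\varepsilon$ whenever $|\alpha|\le d$;*
- *(b) $\lambda((y)_\alpha p^2)\ge\kappa\,|\lambda|((y)_\alpha p^2)$ for every $\alpha$ and every $p$ of degree at most $R$.*

*Proof.* Let $\pi$ be the law of independent Poisson variables of mean one, so that $\pi((y)_\alpha)=1$ for all $\alpha$. By (P1), there is a signed measure $\nu$ on $\Delta_d$ that agrees with $L+\varepsilon\pi$ in degree at most $d$. It does not depend on $R$.

For an integer $K\ge2d$ to be chosen, define a distribution $\tau$ as follows. Draw $u$ uniformly from the grid $U=\{\frac1{d+1},\frac2{d+1},\dots,1\}^\Omega$, and draw $t$ uniformly from $[0,1]$. Then draw independent coordinates $y_\omega\sim\mathrm{Bin}(K,tu_\omega)$. Set
$$\lambda=\frac{\nu+\varepsilon K^{-d}\tau}{Z},\qquad Z=1+\varepsilon+\varepsilon K^{-d}.$$
The value $L((x)_\alpha)$ equals $L(x^\alpha)$ if $\alpha$ is binary and is zero otherwise, so it lies in $[0,1]$. Since $0\le\tau((y)_\alpha)\le K^{|\alpha|}$, property (a) follows.

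If $|\alpha|>d$, then $(y)_\alpha$ vanishes on the support of $\nu$ and (b) is immediate. We may therefore fix one of the finitely many $\alpha$ with $|\alpha|\le d$. Expand
$$p(y)=\sum_\beta a_\beta\,(y-\alpha)_\beta=p_{\rm lo}+p_{\rm hi},$$
where $p_{\rm lo}$ collects the terms with $|\alpha|+2|\beta|\le d$. Define
$$A_{\rm lo}=|\nu|((y)_\alpha p_{\rm lo}^2),\qquad A_{\rm hi}=|\nu|((y)_\alpha p_{\rm hi}^2),\qquad A_\tau=\varepsilon K^{-d}\tau((y)_\alpha p^2).$$

*The low-degree part.* Feasibility of $L$ gives $L((x)_\alpha p_{\rm lo}^2)\ge0$. The quadratic form $\pi((y)_\alpha p_{\rm lo}^2)$ is positive definite, on a finite-dimensional space that does not depend on $R$. Hence $\nu((y)_\alpha p_{\rm lo}^2)\ge\kappa_0A_{\rm lo}$ for a constant $\kappa_0>0$. By Cauchy–Schwarz,
$$\nu((y)_\alpha p^2)\ge\kappa_0A_{\rm lo}-2\sqrt{A_{\rm lo}A_{\rm hi}}-A_{\rm hi}\ge\frac{\kappa_0}2A_{\rm lo}-\Big(1+\frac2{\kappa_0}\Big)A_{\rm hi}.\tag{1}$$

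*The high-degree part.* For independent $y_\omega\sim\mathrm{Bin}(K,\theta_\omega)$, we have
$$\mathbb E[(y)_\alpha p(y)^2]=(K\mathbf 1)_\alpha\,\theta^\alpha\,\mathbb E[p(\alpha+y')^2],$$
where the $y'_\omega\sim\mathrm{Bin}(K-\alpha_\omega,\theta_\omega)$ are independent. Let
$$q(\theta)=\mathbb E[p(\alpha+y')]=\sum_\beta a_\beta\,(K\mathbf 1-\alpha)_\beta\,\theta^\beta.$$
Jensen's inequality, together with $K\ge2d$ and $u^\alpha\ge(d+1)^{-d}$, gives
$$K^{|\alpha|}\;\mathbb E_u\int_0^1t^{|\alpha|}q(tu)^2\,dt\lesssim\tau((y)_\alpha p^2).\tag{2}$$

Let $q_\ell$ be the homogeneous part of $q$ of degree $\ell\le d-|\alpha|$. Then $q_\ell(u)$ is the coefficient of $t^{|\alpha|+\ell}$ in $t^{|\alpha|}q(tu)$, a polynomial of degree at most $R+d$. By (P2) and $t^{2|\alpha|}\le t^{|\alpha|}$,
$$q_\ell(u)^2\lesssim R^{4d+2}\int_0^1t^{|\alpha|}q(tu)^2\,dt.\tag{3}$$
A polynomial of degree at most $d$ is determined by its values on $U$. Thus the square of every coefficient of $q_\ell$ is $\lesssim\mathbb E_u\,q_\ell(u)^2$. Moreover, $(K\mathbf 1-\alpha)_\beta\ge(K/2)^{|\beta|}$ when $|\alpha|+|\beta|\le d$. For these $\beta$, inequalities (2) and (3) yield
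$$a_\beta^2\lesssim R^{4d+2}\,K^{\,d-|\alpha|-2|\beta|}\,A_\tau.$$

Since $\nu$ is supported on $\Delta_d$, only terms with $|\alpha|+|\beta|\le d$ contribute to $A_{\rm hi}$. By the definition of $p_{\rm hi}$, they also satisfy $|\alpha|+2|\beta|\ge d+1$. Therefore
$$A_{\rm hi}\lesssim\frac{R^{4d+2}}K\,A_\tau.$$

*Choosing $K$.* Take $K$ to be a large enough constant multiple of $R^{4d+2}$ that $(1+2/\kappa_0)A_{\rm hi}\le A_\tau/2$ always holds. By (1),
$$Z\,\lambda((y)_\alpha p^2)\ge\tfrac12(\kappa_0A_{\rm lo}+A_\tau).$$
On the other hand,
$$Z\,|\lambda|((y)_\alpha p^2)\le2A_{\rm lo}+2A_{\rm hi}+A_\tau\le2(A_{\rm lo}+A_\tau).$$
This proves (b) with $\kappa=\min\{\kappa_0,1\}/4$. ∎

### 4.2 Many copies

Apply Lemma 2 with $R=3r$. Let $\gamma=4D\varepsilon$ and $M=\lfloor(1-\gamma)P\rfloor$. Copies $1,\dots,M$ are the *main* copies, and the others are *reserve* copies. Give $(y^1,\dots,y^M)$ the signed product measure $\Lambda=\lambda^{\otimes M}$, and define
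$$\sigma_j^b=\sum_{i\in\mathcal S_j}y^b_{ij},\qquad y^0_j=P-\sum_{b=1}^M\sigma^b_j,\qquad Y=(y^0,y^1,\dots,y^M).$$
Thus $y^0_j$ counts the leftover clones of $j$. Lemma 2(a) gives $|\Lambda(\sigma_j^b)-1|\le\gamma/2$. For $P\ge2/\gamma$, it follows that
$$\gamma P/2\le\Lambda(y^0_j)\le2\gamma P.\tag{4}$$
The count $y_j^0$ can be negative on the support of $\Lambda$. The next lemma shows that low-degree polynomials do not detect this.

**Lemma 3.** *If $P_0$ is large enough and $P\ge P_0r^{8d+7}$, then:*

- *(a) $\Lambda((Y)_\alpha p^2)\ge0$ whenever $|\alpha|\le2r$ and $\deg p\le r$;*
- *(b) $\Lambda((y^0)_\beta)\le2(2\gamma P)^{|\beta|}$ whenever $|\beta|\le2r$.*

*Proof.* Write $\alpha=(\alpha^0,\dots,\alpha^M)$. Suppose $\lambda((y)_{\alpha^b})=0$ for some $b\ge1$. Then Lemma 2(b) shows that $(y)_{\alpha^b}$ vanishes on the support of $\lambda$, and (a) holds. Otherwise these values are all positive, and we define signed measures of total mass one by
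$$\lambda_b=\frac{(y)_{\alpha^b}\cdot\lambda}{\lambda((y)_{\alpha^b})}.$$
They satisfy $\lambda_b(f^2)\ge\kappa|\lambda_b|(f^2)$ for $\deg f\le R$. In particular, $|\lambda_b|(1)\le1/\kappa$.

Put $\langle f,g\rangle=(\bigotimes_b\lambda_b)(fg)$. A tensor product of positive semidefinite forms is positive semidefinite, so this is a semi-inner product on polynomials of degree at most $R$. Denote its seminorm by $\|\cdot\|$.

Fix $j$ and let $\xi_b=\sigma_j^b-\lambda_b(\sigma_j^b)$. On the support, $|\xi_b|\le2DK/\kappa$. Hence $\lambda_b(\xi_b^2f^2)\le B^2\lambda_b(f^2)$ for $\deg f\le R$, where $B=2DK\kappa^{-3/2}$. Tensoring with the other forms gives $\|\xi_bf\|\le B\|f\|$ for all $f$ of degree less than $R$. We claim that, for such $f$,
$$\Big\|\sum_{b=1}^M\xi_bf\Big\|\le2B\sqrt{RM}\,\|f\|.\tag{5}$$

Let $E_b$ integrate out $y^b$ against $\lambda_b$, and let $F_b=\mathrm{Id}-E_b$. These are commuting self-adjoint projections that do not increase the degree. They give the orthogonal Efron–Stein decomposition
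$$f=\sum_{S\subseteq[M]}f_S,\qquad f_S=\prod_{b\in S}F_b\prod_{b\notin S}E_b\,f.$$
A monomial of degree at most $R$ involves at most $R$ copies, so $f_S=0$ for $|S|>R$. Thus $\sum_b\|F_bf\|^2\le R\|f\|^2$, and
$$\Big\|\sum_b\xi_bF_bf\Big\|\le B\sum_b\|F_bf\|\le B\sqrt{RM}\,\|f\|.$$
Next, $g_b=\xi_bE_bf$ satisfies $E_bg_b=0$. Its component $(g_b)_S$ therefore vanishes unless $b\in S$ and $|S|\le R$. This gives
$$\Big\|\sum_bg_b\Big\|^2=\sum_S\Big\|\sum_{b\in S}(g_b)_S\Big\|^2\le R\sum_b\|g_b\|^2\le RMB^2\|f\|^2.$$
The two estimates together prove (5).

The polynomial $(y^0)_{\alpha^0}$ is a product of at most $2r$ factors $y^0_j-s$, with $0\le s<2r$. Each factor equals $\mu-\sum_b\xi_b$ for a constant $\mu$. At most $2r$ of the measures $\lambda_b$ differ from $\lambda$, so (4) gives
$$\mu\ge\gamma P/2-2r-4rDK/\kappa\ge\gamma P/4$$
when $P_0$ is large. Write the factor as $\mu(1+e)$. By (5), for $\deg f<R$,
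$$\|ef\|\le\frac{8B\sqrt R}{\gamma\sqrt P}\,\|f\|\le\frac{\|f\|}{4r}.$$
The last step holds for large $P_0$ because $B^2Rr^2\lesssim r^{8d+7}$.

Now expand the product $\Pi$ of all the factors $1+e$. When they are applied to $p$, all degrees remain at most $3r=R$. Hence
$$\|(\Pi-1)p\|\le\Big(\big(1+\tfrac1{4r}\big)^{2r}-1\Big)\|p\|\le\|p\|.$$
By Cauchy–Schwarz, $0\le\langle p,\Pi p\rangle\le2\|p\|^2$. Since $\Lambda((Y)_\alpha p^2)$ is a positive multiple of $\langle p,\Pi p\rangle$, this proves (a).

For (b), take $p=1$ and $\alpha=(\beta,0,\dots,0)$. Every $\lambda_b$ then equals $\lambda$, and every $\mu$ is at most $2\gamma P$ by (4). ∎

### 4.3 From counts to players

We give each clone of $j$ a *label*, which is either $0$ or a pair $(i,b)$ with $i\in\mathcal S_j$ and $b\le M$. Let $z_{v\ell}$ indicate that clone $v$ has label $\ell$.

Call $Y$ *admissible* if all its coordinates are nonnegative integers. For admissible $Y$, let $\mathbb E_Y$ be the expectation over a uniformly random labeling with counts $Y$. Consider a monomial in $z$, with repeated factors removed. If it gives two labels to one clone, it is identically zero. Otherwise its expectation is
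$$\frac{(Y)_\alpha}{\prod_j(P)_{s_j}},\tag{6}$$
where $\alpha$ counts the prescribed labels and $s_j$ is the number of clones of $j$ involved.

Consequently, if $\deg f\le P$, then $\mathbb E_Yf$ is given by a polynomial in $(y^1,\dots,y^M)$ of degree at most $\deg f$. This polynomial is unique by (P1), because every nonnegative integer point of total sum at most $P$ is admissible. We use it to define $\mathbb E_Yf$ for all $Y$.

**Lemma 4.** *Let $f(z,Y)$ have degree at most $s$, and let $z^\beta$ be a monomial. On admissible points, $\mathbb E_Y[z^\beta f^2]$ equals a finite sum of polynomials $(Y)_\alpha\,p(Y)^2$ with $|\alpha|+2\deg p\le|\beta|+2s$.*

*Proof.* We use induction on $s$. The case $s=0$ is (6). In general, we may assume that $z^\beta$ prescribes one label for each clone in some set. Reveal the labels of the other clones $v_1,v_2,\dots$ one at a time. Let $f_t$ be the conditional expectation of $f$ given $z^\beta=1$ and the first $t$ revealed labels.

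Apply (6) to the unrevealed clones. Their label counts are affine functions of $Y$ and of the revealed indicators. Hence $f_t$ is a polynomial of degree at most $s$ in these variables. Orthogonality of martingale differences gives
$$\mathbb E_Y[z^\beta f^2]=\mathbb E_Y[z^\beta]\,f_0(Y)^2+\sum_{t\ge1}\mathbb E_Y[z^\beta(f_t-f_{t-1})^2].$$
The first term has the required form by (6).

Fix $t$ and write $v=v_t$. Let $h$ be the number of clones of the same player that are unrevealed just before step $t$, including $v$. If $h=1$, the label of $v$ is determined and the term vanishes. Otherwise, fix another such clone $v'$.

Let $\pi_\ell$ be the conditional probability that $v$ gets label $\ell$. Let $g_{\ell\ell'}$ be the difference between the polynomials obtained from $f_t$ by giving $v$ the labels $\ell$ and $\ell'$. Terms that do not involve $v$ cancel, so $\deg g_{\ell\ell'}\le s-1$. The conditional variance of $f_t$ is
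$$\sum_{\ell<\ell'}\pi_\ell\pi_{\ell'}\,g_{\ell\ell'}^2.$$
For $\ell\ne\ell'$, the conditional probability that $v$ gets $\ell$ and $v'$ gets $\ell'$ is $\pi_\ell\pi_{\ell'}h/(h-1)$. Therefore
$$\mathbb E_Y[z^\beta(f_t-f_{t-1})^2]=\frac{h-1}h\sum_{\ell<\ell'}\mathbb E_Y\big[z^\beta z_{v\ell}z_{v'\ell'}\,g_{\ell\ell'}^2\big].$$
The induction hypothesis applies to every term on the right. ∎

### 4.4 Completing the proof

*Proof of Theorem 1.* We may assume $P\ge2r$ and $P\ge2d$. Fix a strategy $i_j\in\mathcal S_j$ for each player. Also fix a map $\phi$ from $[P]$ to the reserve copies in which each copy has at most $\lceil1/\gamma\rceil\le2/\gamma$ preimages.

A labeling defines an assignment of $I^P$. A clone with label $(i,b)$ plays $(i,b)$, and a clone $(j,a)$ with label $0$ plays $(i_j,\phi(a))$. Each assignment variable thus becomes either one of the variables $z$ or zero. With this substitution, define
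$$\widetilde L(f)=\Lambda(\mathbb E_Yf)\qquad\text{for }\deg f\le2r.$$

*Feasibility.* Clearly $\widetilde L(1)=1$. If $f$ vanishes on all assignments, then $\mathbb E_Yf$ vanishes on all admissible points, so it is the zero polynomial. Now let $f=x^\alpha p^2$ have degree at most $2r$. By (P1), the identity of Lemma 4 holds for all $Y$. Lemma 3(a) then gives $\widetilde L(f)\ge0$.

*Objective value.* Each main copy contributes $\lambda(c)=L(c)+O(\varepsilon)$, by Lemma 2(a).

Consider a reserve copy with $s\le2/\gamma$ preimages, and let $\tilde y_j$ be the number of clones of $j$ that play there. By (6) and Lemma 3, for $|\beta|\le d$,
$$0\le\widetilde L((\tilde y)_\beta)=\Lambda((y^0)_\beta)\prod_j\frac{(s)_{\beta_j}}{(P)_{\beta_j}}\le2(2\gamma P)^{|\beta|}\Big(\frac{2/\gamma}{P/2}\Big)^{|\beta|}\le2\cdot8^d.$$
Expanding $c$ in falling factorials shows that this copy contributes $O(1)$. There are $P-M=O(\varepsilon P)$ reserve copies. The total value is therefore $P(L(c)+O(\varepsilon))$. ∎

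## 5 Equilibria, local optima and greedy solutions

A *family* is a set of pairs $(I,V)$, where $V$ is the cost of the outcome being analyzed on instance $I$. It is *closed under replication* if, whenever it contains $(I,V)$, it contains $(I^P,PV)$ for every $P$. A relaxation *certifies* the ratio $\rho$ if $V$ is at most $\rho$ times its value for every pair in the family. By weak duality, this is necessary for any dual fitting proof of $\rho$ on that relaxation.

**Lemma 5.** *The following families are closed under replication.*

- *(a) Pure Nash, mixed Nash or coarse-correlated equilibria under Smith's Rule, Proportional Sharing or Rand. The benchmark $c$ may be the cost under Smith's Rule or under the policy itself.*
- *(b) The same equilibria in weighted congestion games whose latencies are polynomials of degree at most $d-1$ with nonnegative coefficients.*
- *(c) Local optima of either local search algorithm for scheduling analyzed in [Kas25].*
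- *(d) Outputs of the online greedy algorithm, with arbitrary arrival order and tie-breaking.*

*In (a), (c) and (d), the instances may be those of $R||\sum w_jC_j$, $P|\mathcal M_j|\sum w_jC_j$ or $P||\sum w_jC_j$. In (a) and (d), they may also be those of the full congestion model.*

*Proof.* Each of these classes of instances contains its replicas. In a replica, break ties between Smith ratios as in $I$, and then by clone index. For each $a$, let the clones with index $a$ reproduce the given outcome in copy $a$, independently across copies. The expected total cost is $PV$.

For (a) and (b), suppose that clone $(j,a)$ deviates to $(i,b)$. If $b=a$, this is a deviation in $I$. If $b\ne a$, it meets clones of the other players distributed as in $I$, and it also meets $(j,b)$. An additional player cannot lower its cost, so the deviation is not profitable.

For (c), both algorithms move a job only to decrease
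$$w_jp_{ij}+\theta\sum_{k\ne j}w_jw_k\min\{\delta_{ij},\delta_{ik}\}x_{ik},$$
where $\theta=1$ or $\theta=(9+\sqrt5)/19$. An additional job cannot lower this quantity, so the same argument applies.

For (d), replace each arrival $j$ by the arrivals $(j,1),\dots,(j,P)$. When $(j,a)$ arrives, copy $a$ is in the state that $j$ saw in $I$. Every other copy is in that state too, possibly with one clone of $j$ added. The original choice, made in copy $a$, therefore has minimum marginal cost. ∎

**Theorem 6.** *Consider a family closed under replication, with costs of degree at most $d$. Let $r(n)\ge d/2$ be an integer function with $r(n)=o(n^{1/(8d+7)})$, and let $\rho>0$. Then $\mathrm{SOS}_{r(n)}$ certifies $\rho$ if and only if $\mathrm{SDP}_d$ does.*

**Remark.** For $d=2$, any ratio proved with $o(n^{1/23})$ rounds can therefore be proved, up to an arbitrarily small loss, by a vector fitting on the program of [Kas25].

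*Proof.* One direction follows from $\mathrm{SDP}_d\le\mathrm{SOS}_r$. For the other, fix a pair $(I,V)$ with $n$ players, and fix $\varepsilon>0$. Since $r(Pn)^{8d+7}=o(P)$, Theorem 1 applies for large $P$ and gives
$$PV\le\rho\,\mathrm{SOS}_{r(Pn)}(I^P)\le\rho P\big(\mathrm{SDP}_d(I)+\varepsilon\big).$$
Divide by $P$ and let $\varepsilon\to0$. ∎

## 6 Bounds that the hierarchy cannot prove

Both lower bounds use identical machines and the following solutions of the basic program. We write $\mathbf I$ for the identity matrix and $\mathbf J$ for the all-ones matrix.

**Lemma 7.** *Suppose that each player may choose any of $m$ machines. Let $W\in\mathbb R^{N\times N}$ be symmetric and entrywise nonnegative, with unit diagonal and $W\succeq\mathbf J/m$. Then*
$$X_{00}=1,\qquad X_{0,ij}=\frac1m,\qquad X_{ij,ik}=\frac{W_{jk}}m,\qquad X_{ij,i'k}=\frac1{m^2}\quad(i\ne i')$$
*is feasible for $\mathrm{SDP}_2$.*

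*Proof.* The linear constraints are immediate. The Schur complement of $X_{00}$ is block diagonal, with blocks $(W-\mathbf J/m)/m\succeq0$. ∎

### 6.1 Unit jobs on identical machines

Suppose that all weights and processing times equal one. In a pure equilibrium under Smith's Rule, any two loads differ by at most one. Otherwise, the last job on a fullest machine would move. Every pure equilibrium is thus optimal.

**Theorem 8.** *For every $\varepsilon>0$, there are instances with arbitrarily many unit jobs on identical machines such that*
$$\mathrm{OPT}\ge(8-4\sqrt3-\varepsilon)\,\mathrm{SOS}_r\qquad\text{for some }r=\Omega(n^{1/23}).$$
*The hidden constant depends on $\varepsilon$.*

**Remark.** The exponent $1/23$ cannot be raised above $1/2$. Kurpisz, Potechin and Wirth [KPW21] show that $(|x|-1)(|x|-2)$ is a sum of squares of degree $O(\sqrt n\log n)$ on $\{0,1\}^n$. Applying this to each machine makes that many rounds exact on the instances below.

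*Proof.* Let $I$ have $n_0$ jobs and $m$ machines, with $t=n_0/m\in(1,2)$. Take
$$W=(1-\theta)\mathbf I+\theta\mathbf J,\qquad\theta=\frac{t-1}{n_0-1}.$$
Its eigenvalue on the all-ones vector is $t$, and its other eigenvalues are $1-\theta\ge0$. Hence $W\succeq\mathbf J/m$, and Lemma 7 gives
$$\mathrm{SDP}_2(I)\le n_0+\binom{n_0}2\theta=\frac{m\,t(t+1)}2.$$
A machine with integer load $\ell$ costs $\ell(\ell+1)/2\ge2\ell-1$. Therefore $\mathrm{OPT}(I^P)\ge Pm(2t-1)$. By Theorem 1, the gap comes arbitrarily close to $2(2t-1)/(t(t+1))$. This expression tends to $8-4\sqrt3$ as $t\to(1+\sqrt3)/2$. ∎

### 6.2 Congestion games with interference

Fix a finite set of types, a number $h>0$, and a symmetric nonnegative matrix $A$ indexed by the types. In a *congestion game over $(h,A)$*, strategies are sets of resources. Each resource $e$ has a scale $a_e\ge0$, and each player $j$ has a type $t_{ej}$ on it. For each resource $e$ that it uses, player $j$ pays
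$$a_e\Big(h+\sum_{k\ne j\text{ using }e}A_{t_{ej},t_{ek}}\Big).$$
The social cost is the sum of these payments. It is quadratic, and the class is closed under replication. Since $A$ is symmetric, these are potential games and have pure equilibria.

Our matrix comes from the Erdős–Rényi polarity graph. The use of a locally sparse graph with small eigenvalues to mislead an SDP goes back at least to [Alo94].

Let $q$ be a prime. The types are the $T=q^2+q+1$ points of the projective plane over $\mathbb F_q$. Put $H_{uv}=1$ if $u\cdot v=0$, and $H_{uv}=0$ otherwise. Every row has $q+1$ ones, and two distinct rows share exactly one. Thus $H^2=q\mathbf I+\mathbf J$, and the eigenvalues of $H$ orthogonal to the all-ones vector are $\pm\sqrt q$.

For $0<\delta<1/2$, define
$$\eta=4/\delta^5,\qquad A=\mathbf J-H+\eta\mathbf I,\qquad h=(\eta+1)/\delta.$$
Neither $\eta$ nor $h$ depends on $q$. For $y\in\mathbb R_+^T$, let $Q(y)=|y|^2+\eta\|y\|_2^2$, where $|y|=\sum_uy_u$.

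**Lemma 9.** *For every $y\in\mathbb R_+^T$, we have $y^TAy\ge(1-\delta)Q(y)$.*

*Proof.* We must show that $y^THy\le\delta Q(y)$. Since distinct rows of $H$ share exactly one position,
$$\sum_uy_u(Hy)_u^2=\sum_{v,v'}y_vy_{v'}\sum_uH_{uv}H_{uv'}y_u\le\|y\|_2^2\,|y|+|y|^2\|y\|_\infty\le2|y|^2\|y\|_2.$$
Cauchy–Schwarz now gives $(y^THy)^2\le2|y|^3\|y\|_2$. If $\|y\|_2\le\delta^2|y|/2$, this implies $y^THy\le\delta|y|^2$. Otherwise,
$$y^THy\le|y|^2\le4\|y\|_2^2/\delta^4=\delta\eta\|y\|_2^2.\qquad∎$$

**Theorem 10.** *For all $\varepsilon,\rho>0$, there is a pair $(h,A)$ with finitely many types such that:*

- *(a) every congestion game over $(h,A)$ has coarse-correlated price of anarchy at most $4/3+\varepsilon$;*
- *(b) there are arbitrarily large such games, on identical machines, with $\mathrm{OPT}>\rho\,\mathrm{SOS}_r$ for some $r=\Omega(n^{1/23})$. The hidden constant depends on $\varepsilon$ and $\rho$.*

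**Remark.** The constant $4/3$ is the least possible whenever some diagonal entry $A_{uu}$ is positive. This is Pigou's example: $n$ players of type $u$ choose between one shared resource of scale one and private resources costing $h+(n-1)A_{uu}$.

*Proof.* Use the pair $(h,A)$ defined above. A resource of scale one with type counts $y$ costs
$$h|y|+y^TAy-\sum_uA_{uu}y_u\ \ge\ (1-\delta)\big(h|y|+Q(y)\big).\tag{7}$$
Here we used Lemma 9 and $A_{uu}\le\eta+1=\delta h$.

For (a), let $x$ and $x^*$ be assignments with type counts $y_e$ and $y_e^*$ on resource $e$. Write $C_j$ for the cost of player $j$. Entrywise, $0\le A\le\mathbf J+\eta\mathbf I$, and the last matrix is positive semidefinite with quadratic form $Q$. Hence
$$
\begin{aligned}
\sum_jC_j(x_{-j},x_j^*)&\le\sum_ea_e\big(h|y_e^*|+y_e^TAy_e^*\big)\\
&\le\sum_ea_e\Big(h|y^*_e|+Q(y^*_e)+\tfrac14Q(y_e)\Big)\le\frac{c(x^*)+c(x)/4}{1-\delta},
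\end{aligned}
$$
where the last step uses (7). Take $x^*$ optimal and average over a coarse-correlated equilibrium. The left side then has expectation at least $\mathbb E[c(x)]$, so
$$\mathbb E[c(x)]\le\frac4{3-4\delta}\,\mathrm{OPT}.$$
Fix $\delta$ so that this factor is at most $4/3+\varepsilon$.

For (b), let $I$ have one player of each type and $m=\lceil T/\sqrt q\rceil$ machines of scale one. Each player has the same type on every machine. Let $H^\circ$ be $H$ with its diagonal set to zero, and put $W=\mathbf I+H^\circ/(\sqrt q+1)$. Since $H^\circ\succeq H-\mathbf I$,
$$W\succeq\frac{\sqrt q\,\mathbf I+H}{\sqrt q+1}\succeq\frac{q+1+\sqrt q}{(\sqrt q+1)T}\,\mathbf J\succeq\frac{\mathbf J}m.$$
Moreover, $A_{uv}W_{uv}=0$ for $u\ne v$. The solution of Lemma 7 therefore pays for no interference, and $\mathrm{SDP}_2(I)\le hT$. By Theorem 1, for large $P$ we have $\mathrm{SOS}_r(I^P)\le2PhT$ for some $r=\Omega(P^{1/23})$.

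On the other hand, $I^P$ has $PT$ players and $Pm$ machines, with $m\le2T/\sqrt q$. By (7) and Cauchy–Schwarz,
$$\mathrm{OPT}(I^P)\ge(1-\delta)\frac{(PT)^2}{Pm}\ge\frac{(1-\delta)PT\sqrt q}2.$$
The gap is at least $(1-\delta)\sqrt q/(4h)$. Since $h$ does not depend on $q$, this exceeds $\rho$ for a large enough prime. ∎

## 7 Concluding remarks

For quadratic families closed under replication, the program of [Kas25] proves every ratio that a small polynomial number of Lasserre rounds can prove. When it falls short, a different formulation or a direct argument may still succeed, as smoothness does in Theorem 10. Our results do not cover configuration variables or symmetry-breaking constraints, and the latter are known to help for makespan [VVW20].

Two questions remain. First, the best exponent for quadratic costs lies between $1/23$ and $1/2$, and we have not tried to optimize it. Second, replication preserves the cost per copy of an equilibrium, but it can lower that of the optimum. Theorem 1 therefore does not show that the integrality gap of the basic program for $R||\sum w_jC_j$ survives in full. Proving this by our method would require a lift that also preserves the optimum.
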